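# Mirrored Policy Ensembles: Provable Exploration via Policy Gradients with a Dimension-Free Number of Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles used for exploration have a handful of members in practice, whereas ensemble sampling in $d$ dimensions provably needs about $d$ of them. We show that Kullback–Leibler (KL) regularization removes this barrier. We initialize log-linear policies in mirrored Gaussian pairs, sample responses from their mixture, and give each member the ordinary group-relative policy gradient. For deterministic linear rewards and regularization strength $\beta$, we prove that $O(\beta^{-2})$ pairs give total regret $O(d/\beta^3)$ over an infinite horizon with probability $0.99$. The ensemble size is independent of the dimension, the number of responses, the horizon and the reference policy. The method uses no bonus, replay buffer or matrix inverse.

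The size $\beta^{-2}$ is optimal for this method up to logarithmic factors, since smaller ensembles can suffer regret exponential in $1/\beta$. Mirroring is also essential: independently initialized policies can suffer the same regret until there are about $\sqrt d$ of them. For noisy rewards under an arbitrary Gaussian process prior, a variant with replay attains regret linear in the information gain, with an ensemble size that does not depend on the kernel.

## 1 Introduction

Reinforcement learning can only reinforce responses that it samples. If good responses are exponentially rare under the reference model, a single policy trained on its own rollouts may need exponentially many rounds to find them (Xie et al., 2024). Menet, Krause and Rahimi (2026) address this with POETS, which trains several KL-regularized policies on shared rollouts using the GRPO gradient (Shao et al., 2024). They observe that about eight members suffice for a model with eight billion parameters. Their regret bound concerns exact Thompson sampling, and they leave guarantees for a finite ensemble open.

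Existing theory suggests that small ensembles should fail. Linear ensemble sampling works with $O(d\log T)$ members and can have linear regret with $d/2$ members (Janz, Akhavan and Szepesvári, 2026). The obstacle is adaptivity. The members generate their own training data, so training can erase the random perturbations that would have led to a discovery.

That lower bound concerns members that act greedily, and softmax policies behave differently. A sampled response reveals information about a member's initialization at a rate set by the policy's feature covariance. The policy gradient contracts errors at a rate set by the same covariance. Total contraction in a fixed direction is bounded, so the information revealed about that direction is bounded too, summed over all members and all time. An ensemble larger than this bound cannot collapse. Our contributions are the following.

1. We prove that mirrored policy-gradient ensembles have finite total regret, with a size independent of dimension and horizon (Theorem 1).
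2. We extend the result to noisy rewards and every Gaussian process prior (Theorem 2). Both results follow from a general anti-concentration theorem (Theorem 3).
3. We prove that the size in Theorem 1 is tight up to logarithms, and that identical or independent initializations cannot be dimension-free (Theorem 4).

## 2 Preliminaries

**Setting.** In round $t$, a prompt $x_t$ arrives with a set of at most $|\mathcal A|<\infty$ responses and a reference policy $\pi_{ref}$ of full support. Responses have features $\phi(x,a)\in\mathbb R^d$ of norm at most one, and mean rewards $r(x,a)=\langle\theta^*,\phi(x,a)\rangle$. The learner samples and evaluates a group of $G\ge2$ responses.

The history $\mathcal H_t$ contains the prompts, the responses, the member that generated each response, and the rewards centered within each group. Prompts may be chosen by any randomized rule based on the history. We suppress the prompt when it is clear. We consider two reward models.

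- **(D)** The parameter is fixed, $\|\theta^*\|\le B$ with $B\ge1$, and rewards are observed exactly.
- **(N)** The parameter is $\theta^*\sim\mathcal N(0,I_d)$, and rewards carry independent $\mathcal N(0,\eta^2)$ noise with $\eta>0$.

Since $d$ is arbitrary, (N) includes every centered Gaussian process on a finite domain with variances at most one. Its maximal information gain is $\gamma_m=\max\frac12\log\det(I+\eta^{-2}\sum_{k\le m}\phi_k\phi_k^\top)$, where the maximum is over available feature vectors.

**Policies and soft regret.** Fix $\beta\in(0,1]$ and let $J_t(\pi)=\mathbb E_\pi[r]-\beta D_{KL}(\pi\|\pi_{ref})$ at prompt $x_t$. We use the policies
$$\pi_\theta(a)\propto\pi_{ref}(a)\exp(\langle\theta,\phi(a)\rangle/\beta),$$
so $\pi^*=\pi_{\theta^*}$ is optimal. With $\pi_{avg,t}$ the uniform mixture of the members in round $t$, the regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\big(J_t(\pi^*)-J_t(\pi_{avg,t})\big)=\beta\sum_{t\le T}D_{KL}(\pi_{avg,t}\|\pi^*).$$
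It is a nondecreasing random sequence, and we denote its limit by $\mathrm{Reg}_\infty$.

**Notation.** Let $\phi_{t,k}$ be the feature of the $k$-th response in round $t$. Let $X_t\in\mathbb R^{G\times d}$ have these features, minus their group mean, as rows. The group covariance $C_t=X_t^\top X_t/G$ has trace at most one. We write $u_+=\max(u,0)$ and use $Z$ for a standard normal variable. The notation $O(\cdot)$ hides absolute constants. In informal statements we treat $B$ and $G$ as constants.

## 3 Method

### 3.1 Mirrored initialization with plain policy gradients

**Algorithm 1** (inputs: number of pairs $n$, scale $\nu$, group size $G$).

1. Draw independent $z_1,\dots,z_n\sim\mathcal N(0,I_d)$. Create $2n$ members $\theta^{i,\pm}=\pm\nu z_i$.
2. In each round, draw $a_1,\dots,a_G$ independently, each from a uniformly chosen member, and observe their rewards.
3. For each member $\theta$, compute $\tilde r_k=r(a_k)-\beta\log\frac{\pi_\theta(a_k)}{\pi_{ref}(a_k)}$ and update
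$$\theta\leftarrow\theta+\frac\beta G\sum_{k}\Big(\tilde r_k-\frac1G\sum_l\tilde r_l\Big)\nabla_\theta\log\pi_\theta(a_k).$$

Steps 2 and 3 are the POETS loop with unit bootstrap weights, no replay, and plain gradient steps without clipping or advantage standardization. Centering cancels the partition function, so step 3 equals
$$\theta\leftarrow\theta+C_t(\theta^*-\theta).\tag{1}$$

### 3.2 Replay for noisy rewards

**Algorithm 2** samples in the same way but fits all past groups. Pair $i$ has independent standard Gaussian vectors $z_{i,0}\in\mathbb R^d$ and $z_{i,s}\in\mathbb R^G$, which are never redrawn. With $y_s$ the centered rewards of round $s$, its members are
$$\theta_t^{i,\pm}=\arg\min_\theta\ \|\theta\mp\nu z_{i,0}\|^2+\eta^{-2}\sum_{s<t}\|X_s\theta-y_s\mp\nu\eta z_{i,s}\|^2.\tag{2}$$
The vector $X_s\theta$ consists of the centered values of $\beta\log(\pi_\theta/\pi_{ref})$. Up to constants, the data term is therefore the POETS loss on perturbed rewards.

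### 3.3 Both updates dissipate their perturbations

**Definition 1 (Dissipative ensemble).** A mirrored ensemble is *$\kappa$-dissipative* if its members have the form
$$\theta_t^{i,\pm}=\mu_t\pm\nu L_tz_i,$$
where the *seeds* $z_i$ are independent standard Gaussian vectors independent of $\theta^*$, the vector $\mu_t$ and matrix $L_t$ are functions of $\mathcal H_{t-1}$, and
$$\|L_t\|\le1,\qquad Q:=\sum_{t\le T}L_t^\top C_tL_t\preceq\kappa I .$$
We write $\Gamma=\mathbb E\operatorname{tr}Q$.

**Proposition 1.** Algorithm 1 under (D) is $1$-dissipative, with $\Gamma\le d$ and $\mu_t-\theta^*=-L_t\theta^*$. Algorithm 2 is $\kappa$-dissipative with $\kappa=2(1+\eta^2)$ and $\Gamma\le\kappa\gamma_{GT}$.

All proofs are in Appendix A.

## 4 Theory

### 4.1 The ensemble size need not grow with the model

**Theorem 1 (Policy gradients).** Assume (D) and let $\delta\in(0,1)$. Run Algorithm 1 with
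$$\nu=8B,\qquad n\ge128\,GB^2\beta^{-2}\log(9/\delta).$$
There is $R=O(GB^4d/\beta^3)$ such that
$$\mathbb P(\mathrm{Reg}_\infty>R/\delta)\le2\delta,\qquad \mathbb E\,\mathrm{Reg}_T\le R+6\delta B^2T/\beta\quad\text{for all }T.$$

Taking $\delta=1/T$ gives expected regret $O(GB^4d/\beta^3)$ at the price of a factor $\log T$ in the size.

The learning problem itself remains high-dimensional. With $d$ orthonormal responses, a uniform reference and $\beta\le1/(2\log d)$, any learner loses a constant per round while it searches for the one rewarded response. That search takes order $d/G$ rounds, so the regret must grow linearly in $d$.

Theorem 1 also controls unregularized reward, because $J_t(\pi^*)\ge r(a)-\beta\log(1/\pi_{ref}(a))$ for every $a$. To compete within $\varepsilon$ with responses of reference probability $e^{-K}$, it suffices to take $\beta=\varepsilon/K$ and $O(K^2/\varepsilon^2)$ pairs.

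**Theorem 2 (Gaussian process rewards).** Assume (N), let $T\ge2$, and set
$$\zeta=\min\Big\{2\sqrt{\log(|\mathcal A|T)},\ 4\max\big(1/\beta,\sqrt{\log T}\big)\Big\}.$$
Run Algorithm 2 with $\nu=8\zeta$ and $n\ge256\,G\zeta^2\beta^{-2}(1+\eta^2+\log(T+2))$. Then
$$\mathbb E\,\mathrm{Reg}_T=O\big((1+\eta^2)^2\,G\zeta^4\beta^{-3}\,(1+\gamma_{GT})\big).$$

The second choice of $\zeta$ makes the size independent of $|\mathcal A|$ as well as of the kernel.

### 4.2 Sampling cannot collapse a large ensemble

Let $\mathcal G$ be the $\sigma$-field generated by the whole history $\mathcal H_T$ and by $\theta^*$.

**Theorem 3 (Anti-concentration).** Consider a $\kappa$-dissipative ensemble. Fix an orthogonal projection $P$ on the seed space and let $\Gamma_P=\mathbb E\operatorname{tr}(PQP)$. Suppose
$$n\ge2G\frac{\nu^2}{\beta^2}\Big(\kappa+\log\frac{2+\Gamma_P}{\delta}\Big).\tag{3}$$
Then there is an event $\mathcal E\in\mathcal G$ of probability at least $1-\delta$ on which, for all vectors $v$ and all $\varepsilon>0$,
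$$\frac1n\sum_{i=1}^n\mathbb P\big(|\langle v,z_i\rangle|<\varepsilon\|Pv\|\ \big|\ \mathcal G\big)\le2\varepsilon .$$

The direction $v$ may depend on the entire interaction. The theorem keeps the perturbations large but does not control their signs. Mirroring ensures that every large perturbation makes one member of its pair optimistic.

> **Takeaway 1.** KL regularization limits what the rollouts can reveal about any one direction of the initialization. The ensemble only has to exceed this limit, however many directions there are.

## 5 Lower bounds

We now remove each ingredient in turn while keeping steps 2 and 3 of Algorithm 1.

**Theorem 4.** There are absolute constants $c,\beta_0>0$ with the following property. Let $G=2$ and $\beta\le\beta_0$. In each case below, some instance of (D) with $B=1$ and a prompt sequence fixed in advance satisfies
$$\mathbb P\big(\mathrm{Reg}_\infty\ge e^{1/(4\beta)}/25\big)\ge1/2 .$$

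- **(a) Identical members.** Any number of members start at $\pi_{ref}$, with or without bootstrap weights.
- **(b) Too few pairs.** The members are mirrored, $\nu\ge1$, $d\ge\beta^{-4}$ and $n\le c\beta^{-2}/\log^3(\nu/\beta)$.
- **(c) No mirroring.** There are $N$ members drawn independently from $\mathcal N(0,\nu^2I_d)$, with $\nu\ge1$ and $4\le N\le c\sqrt{d/\log d}$.

Part (a) is the familiar failure of passive exploration, and it applies to the zero initialization used by POETS. Part (c) needs only two responses per prompt.

*Table 1: Members needed for regret polynomial in $d$ and $1/\beta$, in high dimension.*

| Initialization | Ensemble size |
|---|---|
| Identical | No size suffices |
| Independent Gaussian | $\Omega(\sqrt{d/\log d})$ |
| Mirrored Gaussian | $\beta^{-2}$, up to logarithms |

> **Takeaway 2.** With independent members, many small selection effects can make every member pessimistic about the same response. Mirrored pairs cancel this common bias exactly.

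## 6 Related work

### 6.1 Ensemble sampling

Ensemble sampling is due to Lu and Van Roy (2017), and the anchored fit (2) follows the randomized priors of Osband, Aslanides and Cassirer (2018). Mirroring was introduced into its analysis by Janz, Litvak and Szepesvári (2024), who needed $O(d\log T)$ members. Janz, Akhavan and Szepesvári (2026) obtained regret $\tilde O(d^{3/2}\sqrt T)$ at that size without mirroring and proved the $d/2$ barrier. Hwang and Oh (2026) move the size closer to that barrier. These works use greedy members fitted by least squares.

### 6.2 Exploration under KL regularization

Zhao et al. (2025) showed that optimism makes soft regret quadratic in the reward error. Our Lemma 1 is a version of that idea which allows errors of both signs. Pedramfar and Ravanbakhsh (2026) prove logarithmic regret for exact posterior sampling, of order $\tilde O(d^2/\beta)$ in linear models. The guarantee of Wu et al. (2025) for a single greedy estimate is exponential in $1/\beta$. Xie et al. (2024) avoid dependence on reference coverage through a nonconvex optimistic objective. Foster, Mhammedi and Rohatgi (2025) study the computational cost of exploring with log-linear policies. We count rollouts and assume that each member can be sampled.

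### 6.3 Adaptive reuse of randomness

That randomized selection limits overfitting is a central idea of adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Theorem 3 measures leakage by directional Fisher information, in the spirit of the van Trees inequality (Gill and Levit, 1995). The construction for Theorem 4(c) is inspired by the attack of Blum and Hardt (2015). Lemma 2 combines the matrix supermartingale method (Tropp, 2011) with the dimension-free device of Hsu, Kakade and Zhang (2012).

## 7 Conclusion

Shared rollouts and ordinary policy gradients explore efficiently when the policies start in mirrored random pairs. The number of pairs is governed by the regularization strength, and for deterministic rewards we determine it up to logarithms.

**Limitations & Future Work:** Our policies are log-linear in features of the whole response. Token-wise softmax heads, trainable features and low-rank adapters are not covered. The upper bounds do not cover member-specific Poisson weights. They remove the dependence on model size, but at practical values of $\beta$ they ask for far more than eight members. We do not know whether the factor $\beta^{-3}$ in the regret is necessary, or whether Theorem 4(b,c) holds with a single prompt.

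## Appendix A: Proofs

### A.1 Proof sketches

*Theorem 3.* Given the history, a seed's density is a Gaussian multiplied by the probabilities of the responses it generated. The curvature added by these factors is a sum of policy covariances, which dissipation controls. Integration by parts converts bounded expected curvature into anti-concentration.

*Theorems 1 and 2.* A member's regret is controlled by its squared error under its own policy and under $\pi^*$. Overestimation under $\pi^*$ is dominated by overestimation under the member's own policy. Mirroring and Theorem 3 show that, on average, overestimation accounts for a constant share of the squared error. Only on-policy errors remain, and dissipation bounds their sum.

*Theorem 4.* A sequence of prompts couples the rewarded coordinate weakly to fresh, unrewarded coordinates. The resulting updates remove every member's optimism before the reward is learned.

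### A.2 Formal proofs

Write $M=\nu/\beta$ and $Q_t=L_t^\top C_tL_t$, so that $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_t\le1$. Let $(i_{t,k},\varsigma_{t,k})$ be the pair and sign of the member that generates response $a_{t,k}$. We will use
$$\frac1{G(G-1)}\sum_{k\ne l}(\phi_{t,k}-\phi_{t,l})(\phi_{t,k}-\phi_{t,l})^\top=\frac{2G}{G-1}C_t\preceq4C_t.\tag{4}$$

**Proof of Proposition 1.** For Algorithm 1, equation (1) gives $L_1=I$, $L_{t+1}=(I-C_t)L_t$ and $\mu_t=\theta^*-L_t\theta^*$. Since $0\preceq C_t\preceq I$, we have $\|L_t\|\le1$ and
$$L_t^\top L_t-L_{t+1}^\top L_{t+1}=L_t^\top(2C_t-C_t^2)L_t\succeq Q_t .$$
Summing gives $Q\preceq I_d$.

For Algorithm 2, take $z_i=(z_{i,0},\dots,z_{i,T})$ and let $E_s$ select block $s$. Solving (2) gives
$$\Sigma_t=\Big(I+\eta^{-2}\sum_{s<t}X_s^\top X_s\Big)^{-1},\quad \mu_t=\eta^{-2}\Sigma_t\sum_{s<t}X_s^\top y_s,\quad L_t=\Sigma_t\Big(E_0+\eta^{-1}\sum_{s<t}X_s^\top E_s\Big).$$
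Thus $L_sL_t^\top=\Sigma_t$ for $s\le t$, and in particular $\|L_t\|\le1$.

Put $V_t=X_tL_t-\eta E_t$. For $s<t$ we have $E_sL_t^\top=\eta^{-1}X_s\Sigma_t$ and $L_sE_t^\top=0$, so $V_sV_t^\top=0$. Also $V_tV_t^\top=X_t\Sigma_tX_t^\top+\eta^2I\preceq(G+\eta^2)I$. Hence $\sum_tV_t^\top V_t\preceq(G+\eta^2)I$, and
$$GQ\preceq2\sum_tV_t^\top V_t+2\eta^2\sum_tE_t^\top E_t\preceq(2G+4\eta^2)I\preceq G\kappa I .$$

Finally, each eigenvalue $\lambda\in[0,G]$ of $X_t\Sigma_tX_t^\top$ satisfies $\lambda\le(G+\eta^2)\log(1+\lambda/\eta^2)$. Summing over eigenvalues and rounds gives $\operatorname{tr}Q\le(1+\eta^2)\log\det\Sigma_{T+1}^{-1}$. This is at most $\kappa\gamma_{GT}$, because $X_t^\top X_t\preceq\sum_k\phi_{t,k}\phi_{t,k}^\top$. ∎

**Proof of Theorem 3.**

*Step 1: the conditional law of the seeds.* In the joint law of the interaction, the seeds enter only through their prior and the probabilities of the responses. Given $\mathcal G$, seed $i$ therefore has density proportional to $e^{-U_i}$, where
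$$U_i(z)=\tfrac12\|z\|^2-\ell_i(z),\qquad \ell_i(z)=\sum_{(t,k):\,i_{t,k}=i}\log\pi_{\mu_t+\varsigma_{t,k}\nu L_tz}(a_{t,k}).$$
The first two derivatives of $\ell_i$ are bounded, which justifies the integrations by parts below. Define
$$F_i:=-\nabla^2\ell_i(z_i)=M^2\sum_{(t,k):\,i_{t,k}=i}L_t^\top\operatorname{Cov}_{t,k}L_t,$$
where $\operatorname{Cov}_{t,k}$ is the feature covariance of the generating policy.

*Step 2: the total Fisher information.* Let $\mathcal F_t$ be generated by the seeds, $\theta^*$, $\mathcal H_{t-1}$, $x_t$ and the member labels of round $t$. Given $\mathcal F_t$, the responses are independent. So the term $(k,l)$ in (4) has conditional mean at least $\operatorname{Cov}_{t,k}+\operatorname{Cov}_{t,l}$, and $\sum_k\operatorname{Cov}_{t,k}\preceq2G\,\mathbb E[C_t\mid\mathcal F_t]$. Consequently
$$\sum_iF_i\preceq2GM^2\bar Q,\qquad \bar Q:=\sum_t\mathbb E[Q_t\mid\mathcal F_t].\tag{5}$$
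Lemma 2, applied to $PQ_tP$, gives $\mathbb E\exp(\|P\bar QP\|/2)\le(2+\Gamma_P)e^\kappa$. By Jensen's and Markov's inequalities, the event
$$\mathcal E=\Big\{\mathbb E\big[\|P\bar QP\|\,\big|\,\mathcal G\big]\le2\Big(\kappa+\log\frac{2+\Gamma_P}\delta\Big)\Big\}$$
has probability at least $1-\delta$.

For a unit vector $u$ in the range of $P$, integration by parts gives
$$\mathcal I_i:=\mathbb E[(\partial_uU_i)^2\mid\mathcal G]=\mathbb E[\partial_u^2U_i\mid\mathcal G]=1+\mathbb E[u^\top F_iu\mid\mathcal G].$$
On $\mathcal E$, (3) and (5) imply $\sum_i\mathcal I_i\le3n$ for every such $u$.

*Step 3: anti-concentration.* The claim is trivial if $Pv=0$. Otherwise take $u=Pv/\|Pv\|$ and $b=\varepsilon\|Pv\|$, and let $f$ clip its argument to $[-b,b]$. Then
$$\|Pv\|\,\mathbb P(|\langle v,z_i\rangle|<b\mid\mathcal G)=\mathbb E[\partial_uf(\langle v,z_i\rangle)\mid\mathcal G]=\mathbb E[f(\langle v,z_i\rangle)\,\partial_uU_i\mid\mathcal G]\le b\sqrt{\mathcal I_i}.$$
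Average over $i$ and use $\frac1n\sum_i\sqrt{\mathcal I_i}\le\sqrt3$. ∎

Theorems 1 and 2 follow from one bound. We measure each response against the first response of the group:
$$\psi_t(a)=\phi(a)-\phi_{t,1},\qquad \Delta_t(a)=\langle\mu_t-\theta^*,\psi_t(a)\rangle,\qquad \sigma_t(a)=\|PL_t^\top\psi_t(a)\|\le2 .$$
These quantities are $\mathcal G$-measurable, as is $\pi^*$.

**Proposition 2.** In the setting of Theorem 3, let $\kappa,\zeta\ge1$ and $\nu=8\zeta$. Suppose that
$$\mathbb E\sum_t(\mu_t-\theta^*)^\top C_t(\mu_t-\theta^*)\le\zeta^2\Gamma,\tag{6}$$
and put $\tau=\mathbb E\sum_t\mathbb E_{\pi^*}[\Delta_t^2\,\mathbf 1\{|\Delta_t|>\zeta\sigma_t\}]$. There is $R=O(\kappa G\zeta^4\Gamma/\beta^3+\tau/\beta)$ such that
$$\mathbb E[\mathbf 1_{\mathcal E}\mathrm{Reg}_T]\le R,\qquad \mathbb E\,\mathrm{Reg}_T\le R+6\delta\zeta^2T/\beta .$$

**Proof.**

*Step 1: one round.* Write $\operatorname{avg}_j$ for the average over the $2n$ members. For $j=(i,\pm)$ define
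$$g_i(a)=\nu\langle L_t^\top\psi_t(a),z_i\rangle,\qquad h_j=\Delta_t\pm g_i,\qquad W_t=\operatorname{avg}_j\mathbb E_{\pi_j}h_j^2 .$$
Then $\pi_j\propto\pi^*e^{h_j/\beta}$. Put $D_t(a)=\frac1n\sum_i(|g_i(a)|-|\Delta_t(a)|)_+^2$.

At each response, one member of pair $i$ has $h_j\ge|g_i|-|\Delta_t|$. Therefore $D_t\le2\operatorname{avg}_j(h_j)_+^2$, and Lemma 1(ii) gives
$$\mathbb E_{\pi^*}D_t\le2W_t.\tag{7}$$
Moreover, $\operatorname{avg}_jh_j^2=\Delta_t^2+\frac1n\sum_ig_i^2\le3\Delta_t^2+2D_t$. Convexity of the KL divergence, Lemma 1(i) and (7) now give
$$\beta D_{KL}(\pi_{avg,t}\|\pi^*)\le\frac{5W_t+3\,\mathbb E_{\pi^*}\Delta_t^2}{2\beta}.\tag{8}$$

*Step 2: the error under the optimal policy.* Suppose that $\mathcal E$ holds and $|\Delta_t(a)|\le\zeta\sigma_t(a)$. Apply Theorem 3 with $v=L_t^\top\psi_t(a)$ and $\varepsilon=1/4$. On average over $i$, the event $|g_i(a)|\ge2|\Delta_t(a)|$ has conditional probability at least $1/2$. Hence $\Delta_t(a)^2\le2\,\mathbb E[D_t(a)\mid\mathcal G]$. By (7),
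$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathbb E_{\pi^*}\big[\Delta_t^2\mathbf 1\{|\Delta_t|\le\zeta\sigma_t\}\big]\Big]\le4\,\mathbb EW_t .$$
Outside $\mathcal E$, the inner expectation is at most $4\zeta^2$. Summing (8) proves both claims with
$$R=\frac{17\sum_t\mathbb EW_t+3\tau}{2\beta}.$$

*Step 3: the on-policy errors.* Given the ensemble and the prompt, the rollouts with their labels are i.i.d. So for any $k\ne l$,
$$\mathbb EW_t=\mathbb E\big\langle\theta_t^{i_{t,k},\varsigma_{t,k}}-\theta^*,\ \phi_{t,k}-\phi_{t,l}\big\rangle^2 .$$
Define the $\mathcal G$-measurable matrices
$$K_i=\frac1{G(G-1)}\sum_t\sum_{k\ne l}\mathbf 1\{i_{t,k}=i\}\,L_t^\top(\phi_{t,k}-\phi_{t,l})(\phi_{t,k}-\phi_{t,l})^\top L_t .$$
By (4), $\sum_iK_i\preceq4Q$. Averaging over $(k,l)$ and using (4) and (6) gives
$$\sum_t\mathbb EW_t\le2\nu^2\sum_i\mathbb E[z_i^\top K_iz_i]+8\zeta^2\Gamma .$$

Let $s_i=\nabla\ell_i(z_i)$. Integration by parts gives $\mathbb E[z_i^\top K_i(z_i-s_i)\mid\mathcal G]=\operatorname{tr}K_i$. Since $2z^\top Ks\le z^\top Kz+s^\top Ks$ for $K\succeq0$, it follows that
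$$\mathbb E[z_i^\top K_iz_i]\le2\,\mathbb E\operatorname{tr}K_i+4\kappa\,\mathbb E\|s_i\|^2 .$$
The vector $s_i$ is a sum of scores, one per response from pair $i$. The scores of round $t$ are centered and independent given $\mathcal F_t$, so all cross terms vanish and $\mathbb E\|s_i\|^2=\mathbb E\operatorname{tr}F_i$. By (5), $\sum_i\mathbb E\|s_i\|^2\le2GM^2\Gamma$. Therefore
$$\sum_t\mathbb EW_t\le16\nu^2(1+\kappa GM^2)\Gamma+8\zeta^2\Gamma=O(\kappa G\zeta^4\Gamma/\beta^2).\qquad∎$$

**Proof of Theorem 1.** Let $P$ project onto a line containing $\theta^*$, and take $\zeta=B$. Proposition 1 gives $\kappa=1$, $\Gamma\le d$ and $\Gamma_P\le1$, so (3) holds.

Since $\mu_t-\theta^*=-L_t\theta^*$, we have $|\Delta_t|\le B\sigma_t$, and so $\tau=0$. The left side of (6) equals $\mathbb E[\theta^{*\top}Q\theta^*]\le B^2\Gamma$. Proposition 2 now gives the expectation bound, with $R=O(GB^4d/\beta^3)$ chosen independently of $T$.

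Markov's inequality gives $\mathbb P(\mathrm{Reg}_T>R/\delta)\le2\delta$ for every $T$. These events increase with $T$, which proves the bound on $\mathrm{Reg}_\infty$. ∎

**Proof of Theorem 2.** Take $P=I$ and $\delta=1/(T+2)$. Since $\Gamma\le T$, condition (3) holds.

Condition on $\mathcal H_{t-1}$ and on the prompt, labels and responses of round $t$. Only the prior and the past reward likelihoods involve $\theta^*$, so its conditional law is $\mathcal N(\mu_t,\Sigma_t)$. The left side of (6) therefore equals $\Gamma$. Also, $Y=\Delta_t(a)/\sigma_t(a)$ is standard normal whenever $\sigma_t(a)>0$, and otherwise $\Delta_t(a)=0$.

It remains to show $\tau\le48$. We use
$$\mathbb E[Z^2\mathbf 1\{|Z|>u\}]\le e^{-u^2/4}\,\mathbb E[Z^2e^{Z^2/4}]\le3e^{-u^2/4}.$$
If $\zeta=2\sqrt{\log(|\mathcal A|T)}$, bounding each $\pi^*(a)$ by one gives $\tau\le12T|\mathcal A|e^{-\zeta^2/4}=12$.

For the other value of $\zeta$, fix $a$ and write $\theta^*=\theta^\perp-Yw$, where $w=\Sigma_t\psi_t(a)/\sigma_t(a)$. Then $\|w\|\le1$ and $\theta^\perp$ is independent of $Y$. The logarithm of $y\mapsto\mathbb E[\pi^*(a)\mid Y=y]$ is thus Lipschitz with constant $m=2/\beta$.

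Reweight the law of $Y$ by this function and normalize. By monotone likelihood ratios, the result lies stochastically between $Z-m$ and $Z+m$. Since $\zeta\ge2m$, the reweighted mean of $Y^2\mathbf 1\{|Y|>\zeta\}$ is at most
$$4\,\mathbb E[Z^2\mathbf 1\{|Z|>\zeta/2\}]\le12e^{-\zeta^2/16}\le12/T .$$
The normalizing constants sum to one over $a$, and $\sigma_t^2\le4$, so $\tau\le48$. Propositions 1 and 2 finish the proof. ∎

**Proof of Theorem 4.** Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis and take $\theta^*=\mathbf e_0$. In each case we construct an initial phase after which, with probability at least $3/4$, every member has coordinate $0$ at most $1/4$.

All later rounds use one prompt with two responses. Their features are $\mathbf e_0$ and $0$, and their reference odds are $e^{-1/(2\beta)}:1$. Each member chooses the first response with probability at most $q=e^{-1/(4\beta)}$. Until it is sampled, every group consists of identical responses and no member changes.

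Each such round has regret at least $\frac12-\beta\log2-q\ge\frac13$. With conditional probability at least $3/4$, there are at least $\lfloor1/(8q)\rfloor$ such rounds. This gives the stated bound for small $\beta_0$.

*Part (a).* No initial phase is needed. Identical responses have zero advantages under any bootstrap weights.

*Part (b).* Set $\ell=\log(\nu/\beta)$ and $T_0=\lfloor1/(8\beta^2)\rfloor$. By assumption, $n\beta^2\ell^3\le c$. Let $s_t$ decrease geometrically from $s_0=6\nu\sqrt\ell$ to $s_{T_0}=1/8$. For small $c$ and $\beta_0$,
$$s_{t-1}/s_t\le1+64\ell\beta^2 .$$
Put $\lambda_t=10^4\ell s_t$ and $A=10^4\ell\beta^2$.

Prompt $t\le T_0$ owns a fresh block of $n$ coordinates. Its responses are $(b,y)\in\{\pm1\}\times\{\pm1\}^n$, its reference is uniform, and
$$\phi(b,y)=\beta b\,\mathbf e_0+(\lambda_t\beta/\nu)\,y,$$
with $y$ placed in that block. These features have norm at most one for small $c$, and they use $1+nT_0\le\beta^{-4}$ coordinates.

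Before round $t$, pair $i$ has coordinate $0$ equal to $\mu\pm g_i$. Its block $t$ equals $\pm\nu\xi_i$, where $\xi_i\sim\mathcal N(0,I_n)$ is independent of the past. Member $(i,\pm)$ draws independent signs with means $\mathbb Eb=\tanh(\mu\pm g_i)$ and $\mathbb Ey_k=\pm\tanh(\lambda_t\xi_{ik})$.

For rollouts $(b,y)$ and $(b',y')$, let $\bar b=(b-b')/2$ and $U=\bar b\,\langle y-y',\xi_i\rangle/2$. Update (1) becomes
$$\mu\leftarrow\mu+\beta^2\bar b^2(1-\mu),\qquad g_i\leftarrow(1-\beta^2\bar b^2)g_i-\lambda_t\beta^2U.\tag{9}$$
In particular, $0\le\mu\le1/8$ throughout.

We compute two moments of $U$ given the past. The sign $b$ is independent of $\langle y',\xi_i\rangle$, which has mean zero by mirroring, so the cross terms vanish. In the remaining terms only rollouts from pair $i$ contribute. Thus
$$\mathbb EU=\frac{m_t}4\big[\tanh(\mu+g_i)-\tanh(\mu-g_i)\big],\qquad m_t=\mathbb E[Z\tanh(\lambda_tZ)]\in[\tfrac12,1].$$
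It follows that $|\mathbb EU|\le1/2$, and that $\mathbb EU\ge1/72$ when $g_i\ge1/16$.

If neither rollout comes from pair $i$, then $U$ is conditionally a centered Gaussian of variance at most $n$. The other case has probability at most $2/n$, independently of $\xi_i$, and there $|U|\le\|\xi_i\|_1$. By Jensen's inequality,
$$\mathbb E[U^2e^{|U|/n}]\le3n\,\mathbb E[Z^2e^{|Z|}].$$
Let $w=10\ell A$, so that $wn\le10^5c$. For small $c$, Taylor's formula gives $\mathbb Ee^{-wU}\le\exp(w(1/144-\mathbb EU))$.

Let $\rho_t$ be the value of $g_i$ after round $t$, divided by $s_t$. While $|\rho_{t-1}|\le1$, equation (9) gives $\rho_t\le\rho_{t-1}+A(1/144-U)$. Hence
$$\mathbb E[e^{10\ell\rho_t}\mid\text{past}]\le e^{10\ell\rho_{t-1}}e^{w(1/72-\mathbb EU)}\le e^{10\ell\rho_{t-1}}+2e^{5\ell}.$$
For the last step, $\rho_{t-1}\ge1/2$ implies $g_i\ge1/16$, while for $\rho_{t-1}<1/2$ the middle expression is at most $2e^{5\ell}$.

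We have $|\rho_0|\le1/2$ except with probability $2\beta^4$. On that event, stop when $|\rho_t|$ first exceeds one. Markov's inequality bounds the probability of an upward exit by $(1+2T_0)e^{-5\ell}\le\beta^3$. A downward exit is symmetric.

A union bound over the $n\le\beta^{-2}$ pairs shows that, with probability at least $3/4$, all $|g_i|\le1/8$ at time $T_0$. Then $\mu\pm g_i\le1/4$ for every $i$.

*Part (c).* Set $T_0=\lceil c_1N^2\log N\rceil$ and $\epsilon=T_0^{-1/2}$, for a large constant $c_1$. For small $c$ we have $T_0<d$. Prompt $t\le T_0$ has two responses, with features $0$ and $\epsilon\mathbf e_0+\mathbf e_t/2$ and reference odds $1:e^{-\nu/\beta}$.

Let $w_{j,t}$ be coordinate $0$ of member $j$ after round $t$. Before round $t$, its coordinate $t$ equals $\nu\xi_{j,t}$, where $\xi_{j,t}$ is standard normal and independent of the past. It chooses the second response with probability
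$$p_j=\operatorname{sigmoid}\Big(\frac\nu{2\beta}(\xi_{j,t}-u_j)\Big),\qquad u_j=2-2\epsilon w_{j,t-1}/\nu .$$

Suppose that $\epsilon|w_{j,t-1}|\le\nu/4$ for all $j$, so that $u_j\in[3/2,5/2]$. As $\nu/\beta\to\infty$, $\mathbb Ep_j$ and $\mathbb E[\partial p_j/\partial\xi_{j,t}]$ converge uniformly to the normal tail and the normal density at $u_j$. For small $\beta_0$, they are at most $0.1$ and at least $0.01$, respectively.

Let $I_t$ indicate that the two rollouts differ, and let $\bar p$ be the average of the $p_j$. Since $N\ge4$, we have $\mathbb E[\bar p\mid\xi_{j,t}]\le0.35$. Gaussian integration by parts, given the past, yields
$$\mathbb E[I_t\xi_{j,t}]=\mathbb E[2\bar p(1-\bar p)\xi_{j,t}]=\frac2N\,\mathbb E\Big[(1-2\bar p)\frac{\partial p_j}{\partial\xi_{j,t}}\Big]\ge\frac{0.006}N.\tag{10}$$

Update (1) reads
$$w_{j,t}-1=(1-\epsilon^2I_t/4)(w_{j,t-1}-1)-\epsilon\nu I_t\xi_{j,t}/8 .$$
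Put $\Pi_t=\prod_{s\le t}(1-\epsilon^2I_s/4)\in[3/4,1]$. The weights $\omega_t=1/(\Pi_{t-1}(1-\epsilon^2/4))$ are predictable and lie in $[1,4/3]$. Unrolling gives
$$\frac{w_{j,t}-1}{\Pi_t}=w_{j,0}-1-\frac{\epsilon\nu}8S_{j,t},\qquad S_{j,t}=\sum_{s\le t}\omega_sI_s\xi_{j,s}.\tag{11}$$

The increments of $S_j$ are bounded in absolute value by $\frac43|\xi_{j,s}|$. Sub-Gaussian concentration and a union bound therefore give an absolute constant $c_2$ such that, for large $c_1$, the following hold for all $j$ with probability at least $3/4$:

- $|w_{j,0}|\le c_2\nu\sqrt{\log N}$;
- $\sum_{s\le T_0}|\xi_{j,s}|\le T_0$;
- $S_{j,T_0}$ is within $c_2\sqrt{T_0\log N}$ of the sum of its conditional mean increments.

The first two bounds and (11) give $\epsilon|w_{j,t}|\le\epsilon(2+|w_{j,0}|)+\nu/6\le\nu/4$ at all times. So (10) applies in every round, and for large $c_1$,
$$\frac{\epsilon\nu}8S_{j,T_0}\ge\frac\nu8\big(0.006\sqrt{c_1}-c_2\big)\sqrt{\log N}\ge w_{j,0}.$$
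By (11), $w_{j,T_0}\le1-\Pi_{T_0}\le1/4$ for every $j$. ∎

### A.3 Lemmas

**Lemma 1.** Let $p$ and $q$ be positive distributions on a finite set with $p\propto qe^{h/\beta}$. Then

- (i) $\beta D_{KL}(p\|q)\le(\mathbb E_ph^2+\mathbb E_qh^2)/(2\beta)$;
- (ii) $\mathbb E_qh_+^2\le\mathbb E_ph_+^2$.

**Proof.** Let $S=D_{KL}(p\|q)+D_{KL}(q\|p)=\sum(p-q)h/\beta$. The logarithmic mean is at most the arithmetic mean, so $S\ge2\sum(p-q)^2/(p+q)$. By Cauchy–Schwarz, $S^2\le\frac S2\sum(p+q)h^2/\beta^2$, which gives (i).

For (ii), both $h_+^2$ and $e^{h/\beta}$ are nondecreasing functions of $h$. Their covariance under $q$ is therefore nonnegative. ∎

**Lemma 2.** Let $(\mathcal F_t)$ be a filtration. Let $A_1,\dots,A_T$ be random symmetric matrices such that $A_t$ is $\mathcal F_{t+1}$-measurable, $0\preceq A_t\preceq I$ and $\sum_tA_t\preceq\kappa I$. Put $\bar A_t=\mathbb E[A_t\mid\mathcal F_t]$. Then
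$$\mathbb E\exp\Big(\tfrac12\Big\|\sum_t\bar A_t\Big\|\Big)\le e^\kappa\Big(2+\mathbb E\operatorname{tr}\sum_tA_t\Big).$$

**Proof.** We use Lieb's theorem (Lieb, 1973): for symmetric $H$, the map $X\mapsto\operatorname{tr}\exp(H+\log X)$ is concave on positive definite matrices.

Since $e^{-A_t}\preceq I-A_t/2$, we have $\log\mathbb E[e^{-A_t}\mid\mathcal F_t]\preceq-\bar A_t/2$. Put $Y_t=\sum_{s\le t}(\bar A_s/2-A_s)$. Lieb's theorem, Jensen's inequality and monotonicity of the trace exponential give
$$\mathbb E[\operatorname{tr}e^{Y_t}\mid\mathcal F_t]\le\operatorname{tr}e^{Y_{t-1}}.$$
Hence
$$\mathbb E\operatorname{tr}(e^{Y_T}-I-Y_T)\le-\mathbb E\operatorname{tr}Y_T=\tfrac12\,\mathbb E\operatorname{tr}\sum_tA_t .$$
The function $e^y-1-y$ is nonnegative and at least $e^y/2-1$. Keeping only the largest eigenvalue gives $\mathbb Ee^{\lambda_{\max}(Y_T)}\le2+\mathbb E\operatorname{tr}\sum_tA_t$. Finally, $\lambda_{\max}(Y_T)\ge\frac12\|\sum_t\bar A_t\|-\kappa$. ∎
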